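# Updating the proportion in the weighted kernel algorithm for mixture models: Doubling, multiple fixed points and over-fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robin, Bar-Hen, Daudin and Pierre estimate the unknown component of a two-component mixture with an iterated weighted kernel estimate. They prove that the iteration has a unique limit when the proportion $a$ is held fixed, and they discard the version in which $a$ is updated too. We study the large-sample behaviour of that version for a Gaussian known component, a Gaussian kernel and a smooth mixture density. If the bandwidth satisfies $h\to0$ and $nh^3/\log n\to\infty$, the limit points of the estimated proportion are located by the signs of an explicit function. When the unknown component is a shift of the known one, they concentrate at $\min(2a,1)$, whatever the shift and the non-trivial starting point. For some other components the algorithm is consistent. For others again it has arbitrarily many non-trivial fixed points, near prescribed proportions above $a$. If instead $nh^3\to0$ and $nh/\log n\to\infty$, the estimated proportion goes to 1.

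*Key words:* Fixed point, Local FDR, Mixture model, Monotone iteration, Weighted kernel estimate.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density

$$g(x)=af(x)+(1-a)\phi(x),\qquad 0<a<1, \tag{1}$$

where $\phi$ is the standard Gaussian density and both $a$ and the density $f$ are unknown. In multiple testing, the $X_i$ are probit-transformed p-values and $(1-a)\phi/g$ is the local false discovery rate (local FDR).

[Robin *et al.* (2007)] alternate a weighted kernel estimate of $f$ with an update of the weights. Their Theorem 1 gives a unique fixed point, reached from any start, for each fixed value of $a$. In their Section 3.1 they consider updating $a$ as the mean of the weights. They notice that $\widehat a=1$ is then a fixed point, read this as over-fitting, and turn to external estimates of $a$. However, $\widehat a=1$ is also a fixed point of the ordinary E-M algorithm for a parametric mixture. It is therefore natural to ask whether their theorem extends to the simultaneous algorithm once the trivial starts are excluded, and what that algorithm estimates.

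We answer these questions for the Gaussian kernel, under the smoothness hypothesis (A) below. Suppose first that $h\to0$ and $nh^3/\log n\to\infty$, as for the usual order $n^{-1/5}$. With probability tending to one, the following hold.

- If $f$ is a shift of $\phi$, the estimated proportion ends up arbitrarily close to $\min(2a,1)$ from every non-trivial start. For $a<1/2$ the algorithm thus doubles the proportion and does not collapse.
- For some $f$ the algorithm is consistent. It is never consistent if $f$ vanishes somewhere.
- Given finitely many disjoint intervals in $(a,1)$, there is an $f$ for which each interval contains the proportion of a fixed point and traps an open set of starts. So the uniqueness theorem does not extend, and the number of fixed points has no bound.

Over-fitting does occur for every $g$ satisfying (A) when $nh^3\to0$ and $nh/\log n\to\infty$. Up to a logarithm, the transition is at $h=n^{-1/3}$.

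The algorithm with fixed $a$ is implemented in [Guedj *et al.* (2009)] and is related to the smoothed E-M algorithm of [Silverman *et al.* (1990)]. [Nguyen and Matias (2014)] and [Chagny *et al.* (2020)] obtained rates for non-iterated weighted kernel estimates based on a preliminary estimate of $a$. [Patra and Sen (2016)] estimate the identifiable part of $a$ directly.

The closest work on simultaneous updates is [Shen *et al.* (2018)]. They add a nonlinear smoothing step, which provides an objective function, and prove descent and convergence at a fixed bandwidth. [Al Mohamad and Boumahdaf (2016)] review E-M type updates of the proportion and point out that their asymptotic properties are hard to establish. We know of no earlier determination of the large-sample limit for the algorithm considered here.

Section 2 presents the algorithm and the main result. Section 3 applies it to the estimation of the proportion and of the local FDR. Multiple fixed points are constructed in Section 4, and small bandwidths are studied in Section 5.

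## 2 Simultaneous estimation of the proportion and the unknown density

### 2.1 Estimation algorithm

Let $k_h$ be the $\mathcal N(0,h^2)$ density, where $h=h_n$ is deterministic. For weights $\tau\in[0,1]^n$ with mean $\bar\tau$, and for $\theta>0$, put

$$V_\tau(x)=\frac1n\sum_i\tau_ik_h(x-X_i),\qquad S_\theta(\tau)_j=\frac{V_\tau(X_j)}{V_\tau(X_j)+\theta\phi(X_j)}.$$

The weighted kernel estimate of $f$ is $V_\tau/\bar\tau$. With $a$ estimated by $\bar\tau$, the algorithm reads as follows.

**Algorithm 1.** Start from $\tau^{(0)}\in[0,1]^n$ and set

$$\tau^{(\ell+1)}=\Psi(\tau^{(\ell)}),\qquad \Psi(\tau)=S_{1-\bar\tau}(\tau),\qquad \widehat a^{(\ell)}=\bar\tau^{(\ell)}.$$

The constant vectors $\mathbf 0$ and $\mathbf 1$ are fixed points, with $\Psi(\mathbf 1)=\mathbf 1$ given by the same formula. Any other start is called *non-trivial*, and is sent into $(0,1)^n$ in one step. The estimated local FDR at $X_j$ is $1-\tau_j^{(\ell)}$.

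Throughout, we assume:

**(A)** $g\neq\phi$, $g$ is twice continuously differentiable, $|g'|\le C(1+|x|)g$ and $|g''|\le C(1+x^2)g$.

This holds if $f$ is smooth with compact support, or if $f\ne\phi$ is a mixture of shifts of $\phi$ over a bounded range. The letters $c,C$ denote positive constants that do not depend on $n$. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

### 2.2 Limit of the estimated proportion

Let $\theta_0=\inf g/\phi$, so that $1-a\le\theta_0<1$. For $0\le\theta\le\theta_0$, put $w_\theta=g-\theta\phi$ and

$$J(\theta)=\int_{\{w_\theta>0\}}\Big(\frac{w_\theta'}{w_\theta}+\frac x2\Big)^2\phi\,dx-\frac14. \tag{2}$$

Set $J(\theta)=+\infty$ for $\theta>\theta_0$. For $\theta<\theta_0$ we have $w_\theta\ge(1-\theta/\theta_0)g$, and an integration by parts gives

$$J(\theta)=\int\phi\,\frac{w_\theta''}{w_\theta}\,dx. \tag{3}$$

In particular $J$ is continuous on $[0,\theta_0)$. Define

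$$\theta_-=\sup\{t\in[0,\theta_0]:J<0\text{ on }[0,t)\},\qquad \theta_+=\inf\{t\in[0,\theta_0]:J>0\text{ on }(t,\theta_0]\}.$$

**Theorem 1** *Assume (A), $h\to0$ and $nh^3/\log n\to\infty$.*

*(i) Fix $\varepsilon,M>0$. W.h.p., every limit point $\tau$ of Algorithm 1, from every non-trivial start, satisfies*

$$\theta_--\varepsilon\le1-\bar\tau\le\theta_++\varepsilon,$$

*and, for all $j$ such that $|X_j|\le M$,*

$$\theta_-\frac{\phi(X_j)}{g(X_j)}-\varepsilon\le1-\tau_j\le\theta_+\frac{\phi(X_j)}{g(X_j)}+\varepsilon .$$

*(ii) Let $0<\theta_1<\theta_2<\theta_0$ with $J(\theta_1)<0<J(\theta_2)$. W.h.p. there is a box in $(0,1)^n$ with non-empty interior which $\Psi$ maps into itself, which contains a fixed point, and on which $1-\theta_2\le\bar\tau\le1-\theta_1$.*

The proof rests on the monotonicity of $\Psi$. For the coordinatewise order, $S_\theta(\tau)$ increases with $\tau$ and decreases with $\theta$, so the continuous map $\Psi$ is increasing. We can then use the classical method of sub- and super-solutions ([Amann (1976)]).

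Call *$\theta$-solution* a fixed point $\tau\in(0,1)^n$ of $S_\theta$. It is the fixed point of the original algorithm with the proportion held at $\bar\tau/(\bar\tau+\theta)$. To a $\theta$-solution we associate

$$V=V_\tau,\qquad G=V+\theta\phi,\qquad R=\frac1n\sum_j\frac{\phi(X_j)}{G(X_j)}=\frac{1-\bar\tau}{\theta}.$$

Since $\Psi(\tau)=S_{\theta R}(\tau)$, we have

$$R>1\ \Rightarrow\ \Psi(\tau)\le\tau,\qquad R<1\ \Rightarrow\ \Psi(\tau)\ge\tau. \tag{4}$$

The non-trivial fixed points of $\Psi$ are exactly the $\theta$-solutions with $R=1$. The difficulty is to find the sign of $R-1$. This quantity is compared with terms of order $h^2$, whereas the noise of a kernel estimate, of order $(nh)^{-1/2}$, may be much larger.

Let $P_n$ be the empirical measure and $K$ the convolution with $k_h$. For a measure $\pi$ and a function $p$, we write $\pi(p)=\int p\,d\pi$, and $p\pi$ for the measure with density $p$ with respect to $\pi$. Put $\widehat g=KP_n$ and $\psi=\sqrt\phi$. For a $\theta$-solution, put

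$$\mu=P_n/G,\qquad\Lambda=\log(V/\psi),\qquad \mathcal E=\iint k_h(x-y)\psi(x)\psi(y)\,[\Lambda(x)-\Lambda(y)]^2\,d\mu(x)d\mu(y).$$

We need four lemmas, which are proved in the Appendix.

**Lemma 1** *Let $h\to0$ and $nh\to\infty$. W.h.p. there is a positive vector $e$ such that $S_1(te)\ge te$ for all small $t>0$. On this event there is a largest $\theta$-solution $\tau_\theta$ for each $\theta\in(0,1]$. Its coordinates are strictly decreasing in $\theta$ and tend to 1 as $\theta\to0$.*

**Lemma 2** *Let $h\le1$. Every $\theta$-solution with $R\ge1$ satisfies $\mathcal E\le h^2/4+Ch^4$ and $V=\widehat g-\theta r$, where*

$$\|r-\phi\|_\infty\le C\sqrt h,\qquad\|r'\|_2\le C,\qquad\|r''\|_2\le C/h .$$

Such a solution has $\theta<1$ and $G=\widehat g+\theta(\phi-r)$. If $h\to0$ and $nh/\log n\to\infty$, Bernstein's inequality on a grid shows that $\widehat g\to g$ in probability, uniformly on compact sets. Hence, for each $M$,

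$$\sup_{|x|\le M}|G(x)-g(x)|=o_P(1),\quad\text{uniformly over all $\theta$-solutions with }R\ge1. \tag{5}$$

**Lemma 3** *Under the hypotheses of Theorem 1, let $J>0$ on a compact set $F\subset[0,1]$. W.h.p., every $\theta$-solution with $\theta\in F$ has $R<1$.*

**Lemma 4** *Under the hypotheses of Theorem 1, let $J<0$ on a compact set $F\subset[0,\theta_0)$. W.h.p., every $\theta$-solution with $\theta\in F$ has $R>1$.*

**Proof of Theorem 1.** (i) We may assume that $\varepsilon<\theta_-$ if $\theta_->0$. We work on the events of Lemma 1, of Lemma 3 with $F=[\theta_++\varepsilon,1]$, and of Lemma 4 with $F=[0,\theta_--\varepsilon]$. An empty $F$ imposes no condition. Fix a non-trivial start.

For small $t$ we have $te\le\tau^{(1)}$ and $\Psi(te)\ge S_1(te)\ge te$. The iterates of $te$ therefore increase to a fixed point $\tau^-\neq\mathbf 0$.

If $\theta_-=0$, put $\tau^+=\mathbf 1$. Otherwise, for small $\theta$ we have $\tau_\theta\ge\tau^{(1)}$, and $\Psi(\tau_\theta)\le\tau_\theta$ by Lemma 4 and (4). The iterates of $\tau_\theta$ then decrease to a fixed point $\tau^+\ne\mathbf 1$.

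By monotonicity, all limit points of $\tau^{(\ell)}$ lie between $\tau^-$ and $\tau^+$. Each of these two vectors is either $\mathbf 1$ or a $\theta$-solution with $R=1$ and $\theta=1-\bar\tau^\pm$. In the second case, Lemmas 3 and 4 give $\theta_--\varepsilon<\theta<\theta_++\varepsilon$. This proves the first claim. In that case we also have $1-\tau_j^\pm=\theta\phi(X_j)/G(X_j)$. The second claim follows from (5) and $\phi/g\le1/\theta_0$, after decreasing $\varepsilon$.

(ii) W.h.p., $\tau_{\theta_1}$ has $R>1$ and $\tau_{\theta_2}$ has $R<1$. By (4), the box $\{\tau_{\theta_2}\le\tau\le\tau_{\theta_1}\}$ is invariant. Its interior is non-empty by Lemma 1, and the iterates of $\tau_{\theta_2}$ increase to a fixed point in it. Finally, $\bar\tau=1-\theta R$ gives $\bar\tau_{\theta_1}<1-\theta_1$ and $\bar\tau_{\theta_2}>1-\theta_2$. ■

**The fixed point $\widehat a=1$.** If $J(0)=\int\phi g''/g<0$, then $\theta_->0$. So w.h.p. no non-trivial start is attracted by $\mathbf 1$.

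**Scope of the theorem.** The number of iterations goes to infinity before $n$ does. The theorem locates the limit points; it does not assert that each sequence $\tau^{(\ell)}$ converges.

## 3 Application: estimation of the proportion and of the local FDR

### 3.1 Shifted Gaussian alternative

**Theorem 2** *Let $f(x)=\phi(x-m)$ with $m\ne0$, and let $h\to0$ and $nh^3/\log n\to\infty$. Fix $\varepsilon,M>0$. W.h.p., from every non-trivial start, all limit points of $\widehat a^{(\ell)}$ are within $\varepsilon$ of*

$$\min(2a,1).$$

*At every $X_j\in[-M,M]$, all limit points of the estimated local FDR are within $\varepsilon$ of the true local FDR multiplied by $(1-2a)_+/(1-a)$.*

**Proof.** Here $\theta_0=1-a$, and (3) also holds at $\theta_0$. Consider more generally $w=\delta\phi+b\,\phi(\cdot-m)$ with $\delta\ge0$ and $b>0$. Put $x=m/2-t$, $s=mt/2$ and $q(t)=e^{-m^2/8}\phi(t)$. Then $\phi(x)=q(t)e^{s}$ and $\phi(x-m)=q(t)e^{-s}$, and

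$$\phi w''-\phi''w=2bmt\,q(t)^2 .$$

Since $\int\phi''=0$, pairing $t$ with $-t$ gives

$$\int\phi\frac{w''}w=2bm\int\frac{t\,q(t)\,dt}{\delta e^{s}+be^{-s}}=4b\,(b-\delta)\int_0^\infty\frac{mt\sinh(s)\,q(t)\,dt}{(\delta e^{s}+be^{-s})(\delta e^{-s}+be^{s})}. \tag{6}$$

The last integral is positive, so (6) has the sign of $b-\delta$. For $w_\theta$ we have $b=a$ and $\delta=1-a-\theta$. Thus $J(\theta)$ has the sign of $\theta-(1-2a)$, and $\theta_-=\theta_+=(1-2a)_+$. Theorem 1 concludes the proof. ■

When $a<1/2$, the algorithm moves null mass into the unknown component until that component becomes the symmetric density $[\phi+\phi(\cdot-m)]/2$. The error is anti-conservative and does not decrease as $|m|$ grows. For $a=0.3$, the limiting local FDR is $4/7$ of the true one.

### 3.2 Other alternatives

Halving $\widehat a$ is not a general remedy, because the bias depends on the shape of $f$.

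**Corollary 1** *Under the hypotheses of Theorem 1, consider all limit points of $\widehat a^{(\ell)}$ from all non-trivial starts.*

*(i) Let $f(x)=\frac23\phi(x+s)+\frac13\phi(x+1)$, where $s>0$ is fixed and small enough (depending on $a$). For each $\varepsilon>0$, w.h.p. these limit points are within $\varepsilon$ of $a$.*

*(ii) If $f$ vanishes at some point, there is $c>0$ such that w.h.p. they all exceed $a+c$.*

**Proof.** In both cases $\theta_0=1-a$.

(i) We have $|w_\theta''/w_\theta|\le C(1+x^2)$ uniformly over $(\theta,s)\in[0,1-a]\times[0,1]$, so the integral (3) is continuous on this rectangle. At $s=0$ it is negative by (6), with $b=a/3$ and $\delta\ge2a/3$. For small $s>0$ we therefore have $J<0$ on $[0,\theta_0]$, and $\theta_-=\theta_+=1-a$.

(ii) The function $\log f$ is unbounded near a finite endpoint of a component of $\{f>0\}$. Its derivative is not square integrable there, so $J(\theta_0)=+\infty$. By Fatou's lemma in (2), $J(\theta)\to+\infty$ as $\theta\uparrow\theta_0$. Hence $\theta_+<1-a$. ■

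Case (ii) includes a support bounded above, which is the assumption that [Robin *et al.* (2007)] use to identify $a$.

## 4 Number of fixed points

**Theorem 3** *Let $0<a<b_1<\dots<b_{2L}<1$. There is an infinitely differentiable density $f$, with compact support in $(-\infty,0)$, with the following property. If $h\to0$ and $nh^3/\log n\to\infty$, then w.h.p. there are $L$ disjoint invariant boxes with non-empty interiors. The $i$th box contains a non-trivial fixed point of $\Psi$, and every start in it gives $\widehat a^{(\ell)}\in[b_{2i-1},b_{2i}]$ for all $\ell$.*

**Proof.** By Theorem 1(ii), it is enough to give $J(1-b_i)$ the sign $(-1)^{i+1}$. Write $af=\rho\phi$ and $\delta_i=b_i-a$. We look for a smooth $\rho\ge0$ with compact support and mass $\int\rho\phi=a$. By (2), $J(1-b_i)=I_{\delta_i}(\rho)$, where

$$I_\delta(\rho)=\int(u'^2-xu')\,\phi\,dx,\qquad u=\log(1+\rho/\delta).$$

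The functional $I_\delta$ is additive over functions with disjoint supports. Below, each error bound is required for all $\delta\in\{\delta_1,\dots,\delta_{2L}\}$.

*Choice of the coefficients.* Let $v(s)=((s+\delta_i)^{-2})_{i\le2L}$. The vector $(1/\delta_i)_i=\int_0^\infty v(s)ds$ is interior to the convex cone generated by the $v(s)$, $s>0$. Otherwise some $z\ne0$ would satisfy $z\cdot v\ge0$ and $\int z\cdot v\le0$. This forces $z\cdot v\equiv0$, which is impossible because the poles $-\delta_i$ are distinct. So there are $\gamma>0$ and finitely many $s_j,c_j>0$ such that

$$\sum_j\frac{c_j}{(s_j+\delta_i)^2}-\frac1{\delta_i}=(-1)^{i+1}\gamma\qquad\text{for all }i. \tag{7}$$

*The negative term.* Take a smooth $\rho_0\ge0$ supported in $(-3,-2)$ with $\int\phi''\rho_0=1$. An integration by parts gives $I_\delta(t\rho_0)=-t/\delta+O(t^2)$. Fix $t>0$ so small that the remainder is less than $t\gamma/4$ in absolute value and the mass of $t\rho_0$ is less than $a/2$.

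*The positive terms.* Let $\beta=\beta_0^4$, where $\beta_0$ is smooth, takes values in $[0,1]$, vanishes outside $[-1,1]$ and equals 1 on $[-1/2,1/2]$. Then $|\beta'|\le C\beta^{3/4}$. For the plateau $\rho=s\beta(\cdot+M)$ with $M\ge2$, this yields $|u'|\le C(s/\delta)^{1/4}$, and so

$$|I_\delta(s\beta(\cdot+M))|\le C(1+\sqrt s)\,M\phi(M-1). \tag{8}$$

Add disjoint plateaus of heights $s_j$, so far to the left that the bounds (8) sum to less than $t\gamma/4$ and their masses sum to less than $a/4$.

On the $j$th plateau, add $N^{-1}\alpha_j(x)\sin(Nx)$, where $\alpha_j$ is smooth, is supported in the flat part and satisfies $\int\alpha_j^2\phi=2tc_j$. On that part, $u'=\alpha_j\cos(Nx)/(s_j+\delta)+O(1/N)$. As $N\to\infty$, the change in $I_\delta$ tends to $tc_j/(s_j+\delta)^2$ and the change in mass tends to 0. Fix $N$ so large that $\rho\ge0$, the total error of this step is less than $t\gamma/4$, and the total mass is still less than $a$.

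*The remaining mass.* Put it on a last plateau $s\beta(\cdot+M)$, which requires $s\le a/\phi(M+1)$. The bound (8) tends to 0 as $M\to\infty$, so we can make it less than $t\gamma/4$.

By (7), we obtain $|I_{\delta_i}(\rho)-(-1)^{i+1}t\gamma|<t\gamma$ for all $i$. ■

## 5 Small bandwidths

**Theorem 4** *Assume (A), $nh^3\to0$ and $nh/\log n\to\infty$. W.h.p., Algorithm 1 converges to $\mathbf 1$ from every non-trivial start.*

The proof shows that $\widehat g$ is too rough to be compatible with Lemma 2. It uses the following standard fact (see [Hall (1984)] for the method), which is proved in the Appendix.

**Lemma 5** *Under the hypotheses of Theorem 4, for $j=1,2$, we have $nh^{2j+1}\int_0^1(\widehat g^{(j)})^2\to\|\phi^{(j)}\|_2^2\int_0^1g$ in probability.*

**Proof of Theorem 4.** It suffices to show that w.h.p. no $\theta$-solution has $R\ge1$. The lower barrier $\tau^-$ in the proof of Theorem 1, which only uses Lemma 1, must then be $\mathbf 1$.

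Cut $[0,1]$ into equal cells of length $d\in[h/8,h/4]$. By Chernoff's bound, w.h.p. each third of each cell has $P_n$-mass at least $ch$.

Consider a $\theta$-solution with $R\ge1$. By (5), we have $V\le G\le C$ and $\mu\ge cP_n$ on $[0,1]$. Since $V=\psi e^\Lambda$, it follows that

$$|V(x)-V(y)|\le C|\Lambda(x)-\Lambda(y)|+C|x-y|\qquad\text{on }[0,1].$$

For $x$ and $y$ in the two outer thirds of a cell $I$, the mean value theorem gives $\sup_I|V'|\le3|V(x)-V(y)|/d+\int_I|V''|$. Therefore

$$\int_IV'^2\le\frac Ch[\Lambda(x)-\Lambda(y)]^2+Ch+\frac{h^2}8\int_IV''^2 .$$

Average over the observations $x,y$ in these two thirds, use $k_h(x-y)\ge c/h$, and sum over the cells. We get

$$\int_0^1V'^2\le\frac{C\mathcal E}{h^2}+C+\frac{h^2}8\int_0^1V''^2 .$$

Now substitute $V=\widehat g-\theta r$ and apply Lemma 2. This gives

$$\int_0^1\widehat g'^2\le C+\frac{h^2}2\int_0^1\widehat g''^2,$$

an inequality which no longer involves the solution. Multiply it by $nh^3\to0$. Since $\|\phi''\|_2^2=\frac32\|\phi'\|_2^2$, Lemma 5 shows that it fails w.h.p. ■

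**The threshold.** In the shifted Gaussian model with $a<1/2$, the limit of the estimated proportion is 1 under the hypotheses of Theorem 4, and $2a$ under those of Theorem 2. The logarithmic window around $n^{-1/3}$ between these two ranges is not covered.

## References

[Al Mohamad and Boumahdaf (2016)] Al Mohamad, D. and Boumahdaf, A. (2016). Semiparametric two-component mixture models when one component is defined through linear constraints. arXiv:1603.05694.

[Amann (1976)] Amann, H. (1976). Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Review.* **18** 620–709.

[Chagny *et al.* (2020)] Chagny, G., Channarond, A., Hoang, V. H. and Roche, A. (2020). Adaptive nonparametric estimation of a component density in a two-class mixture model. arXiv:2007.15518.

[Frank and Seiringer (2008)] Frank, R. L. and Seiringer, R. (2008). Non-linear ground state representations and sharp Hardy inequalities. *J. Funct. Anal.* **255** 3407–3430.

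[Guedj *et al.* (2009)] Guedj, M., Robin, S., Celisse, A. and Nuel, G. (2009). Kerfdr: a semi-parametric kernel-based approach to local false discovery rate estimation. *BMC Bioinformatics.* **10** 84.

[Hall (1984)] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[Nguyen and Matias (2014)] Nguyen, V. H. and Matias, C. (2014). Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation. *ESAIM: Probab. Stat.* **18** 584–612.

[Patra and Sen (2016)] Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Statist. Soc. B.* **78** 869–893.

[Robin *et al.* (2007)] Robin, S., Bar-Hen, A., Daudin, J.-J. and Pierre, L. (2007). A semi-parametric approach for mixture models: Application to local FDR estimation. Research Report 3, Statistics for Systems Biology Group.

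[Shen *et al.* (2018)] Shen, Z., Levine, M. and Shang, Z. (2018). An MM algorithm for estimation of a two component semiparametric density mixture with a known component. arXiv:1611.06575.

[Silverman *et al.* (1990)] Silverman, B. W., Jones, M. C., Wilson, J. D. and Nychka, D. W. (1990). A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography. *J. R. Statist. Soc. B.* **52** 271–324.

## Appendix

**Proof of Lemma 1.** Let $\lambda$ and $e$ be the Perron root and vector of the positive matrix with entries $k_h(X_j-X_i)/(n\phi(X_j))$. This matrix is self-adjoint for the weights $\phi(X_j)$. Choose a bounded interval $I$ on which $g>\phi$. The Rayleigh quotient of its indicator gives

$$\lambda\ge\frac{\iint_{I\times I}k_h(x-y)\,dP_n\,dP_n}{\int_I\phi\,dP_n}.$$

The numerator has mean tending to $\int_Ig^2$ and variance $O(n^{-1}+n^{-2}h^{-1})$. The denominator tends to $\int_Ig\phi<\int_Ig^2$. So $\lambda>1$ w.h.p., and then $S_1(te)_j=t\lambda e_j/(t\lambda e_j+1)\ge te_j$ for small $t$.

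For $0<\theta\le1$, the iterates of $\mathbf 1$ under $S_\theta$ decrease to its largest fixed point $\tau_\theta$. This point dominates every $\tau\in[0,1]^n$ with $S_\theta(\tau)\ge\tau$. In particular it dominates $te$, so it is a $\theta$-solution. For $\theta<\theta'$ it dominates $\tau_{\theta'}$, and $\tau_\theta\ge S_\theta(\tau_{\theta'})>\tau_{\theta'}$ in every coordinate. Finally, $S_\theta(t\mathbf 1)\ge t\mathbf 1$ as soon as $\theta\phi(X_j)\le(1-t)\widehat g(X_j)$ for all $j$. Hence $\tau_\theta\to\mathbf 1$ as $\theta\to0$. ■

**Proof of Lemma 2.** The fixed point equation gives

$$V=K(V\mu)=\widehat g-\theta r,\qquad r=K(\phi\mu),\qquad R=\mu(\phi).$$

We first derive an exact identity. It is a ground state representation, a classical device (see [Frank and Seiringer (2008)]). Integrating $V=K(V\mu)$ against $(\phi/V)\mu$ and symmetrizing, we get

$$R=\iint k_h(x-y)\psi(x)\psi(y)\cosh[\Lambda(x)-\Lambda(y)]\,d\mu\,d\mu\ \ge\ B+\mathcal E/2,$$

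where $B=\iint k_h(x-y)\psi(x)\psi(y)\,d\mu\,d\mu$.

The Fourier transform of $\psi$ is proportional to $e^{-t^2}$. So there is a Gaussian function $\psi_h$ with $K\psi_h=\psi$, and $\kappa=\int\psi\psi_h=(1-h^2/4)^{-1/2}$. Consider the signed measure $\pi=\psi\mu-\psi_h\,dx$, and put

$$\mathcal N=\iint k_h(x-y)\,d\pi\,d\pi=\frac1{2\pi}\int e^{-h^2t^2/2}|\widehat\pi(t)|^2dt\ \ge0,$$

where the factor $1/(2\pi)$ is the numerical constant of Plancherel's formula. Expanding the double integral gives $\mathcal N=B-2R+\kappa$. Consequently

$$\mathcal E/2+\mathcal N\le\kappa-R .$$

If $R\ge1$, the right-hand side is at most $h^2/8+Ch^4$. This proves the bound on $\mathcal E$, and shows that $\mathcal N\le Ch^2$.

Now write $r=K(\psi\psi_h)+r_1$ with $r_1=K(\psi\pi)$. The first term is a Gaussian function within $Ch^2$ of $\phi$ in supremum norm, and its first two derivatives are bounded in $L^2$. For the second term, the inequality $s^2\le\frac32t^2+3(t-s)^2$ gives, for $j=0,1,2$,

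$$|t|^je^{-h^2t^2/2}\le Ch^{-j}e^{-3h^2t^2/8}\le Ch^{-j}e^{-h^2s^2/4}e^{3h^2(t-s)^2/4}.$$

The Fourier transform of $\psi\pi$ is proportional to $\widehat\psi*\widehat\pi$, and $\int|\widehat\psi(t)|e^{3t^2/4}dt<\infty$. Young's inequality thus yields

$$\|r_1^{(j)}\|_2\le Ch^{-j}\sqrt{\mathcal N}\le Ch^{1-j}.$$

Finally, $\|r_1\|_\infty^2\le\|r_1\|_2\|r_1'\|_2\le Ch$. ■

In the next two proofs we write $Q_n=P_n/g$. The mean of this random measure is Lebesgue measure.

**Proof of Lemma 3.** By compactness, it is enough to find for each $\theta_*\in F$ some $\eta>0$ such that w.h.p. no $\theta$-solution has both $|\theta-\theta_*|\le\eta$ and $R\ge1$. Consider such a solution. All the $o_P$ terms below are uniform over these solutions.

If $\theta_*>\theta_0$, there is a point $x$ with $g(x)<\theta_*\phi(x)$. For small $\eta$, (5) then contradicts $G(x)-\theta\phi(x)=V(x)>0$.

Let now $\theta_*\le\theta_0$, and put $\Lambda_*=\log(w_{\theta_*}/\psi)$ on the open set $O=\{w_{\theta_*}>0\}$. The hypothesis $J(\theta_*)>0$ means that $\int_O\phi\Lambda_*'^2>1/4$. So there is a smooth $\alpha$ with compact support in $O$ such that $0\le\alpha\le\psi$ and

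$$\int\alpha^2\Lambda_*'^2>1/4.$$

By (5), for small $\eta$ we have, on the support of $\alpha$,

$$\mu\ge(1-o_P(1))Q_n,\qquad|\Lambda-\Lambda_*|\le C\eta+o_P(1).$$

Apply $z^2\ge z_*^2+2z_*(z-z_*)$ to the increments $z$ of $\Lambda$ and $z_*$ of $\Lambda_*$, and use the symmetry in $(x,y)$. We obtain

$$\mathcal E\ge(1-o_P(1))\,\big[D_1-(C\eta+o_P(1))D_2\big],$$

where

$$D_1=\iint k_h(x-y)\alpha(x)\alpha(y)[\Lambda_*(x)-\Lambda_*(y)]^2\,dQ_n\,dQ_n,$$

$$D_2=\int\alpha(x)\left|\int k_h(x-y)\alpha(y)[\Lambda_*(x)-\Lambda_*(y)]\,dQ_n(y)\right|dQ_n(x).$$

These two quantities do not depend on the solution. Only the values of $\Lambda_*$ on the support of $\alpha$ occur in them, so we may treat $\Lambda_*$ as a $C^2$ function with compact support.

The statistic $D_1/h^2$ has mean tending to $\int\alpha^2\Lambda_*'^2$ and variance $O(n^{-1}+n^{-2}h^{-1})$. In $D_2$, condition on $X_i=x$. The $i$th term of the inner sum vanishes. By Taylor's formula the inner sum has mean $O(h^2)$, and its variance is $O(h/n)=o(h^4)$, uniformly in $x$. Hence $D_2\le Ch^2Q_n(\alpha)+o_P(h^2)\le(C+o_P(1))h^2$. It follows that

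$$\mathcal E/h^2\ge\int\alpha^2\Lambda_*'^2-C\eta-o_P(1).$$

For small $\eta$ this contradicts Lemma 2. ■

**Proof of Lemma 4.** Let $\theta_1=\max F<\theta_0$. We show that, uniformly over the $\theta$-solutions with $\theta\le\theta_1$,

$$R\ge1-h^2J(\theta)/2-o_P(h^2). \tag{9}$$

This suffices, because $\max_FJ<0$. Put

$$T=\sqrt{\log(1/h)},\qquad\epsilon=h^2/T^2,\qquad\chi=\Big(\frac\phi{\phi+\epsilon}\Big)^2,\qquad w=w_\theta,\qquad\xi=\xi_\theta=\frac{\chi\phi}w .$$

*Step 1: a lower bound that does not involve the solution.* Let $\sigma=\phi/G$ and $A=K(\xi Q_n)$. We have $R=P_n(\sigma)$ and

$$\phi/\sigma=\widehat g+\theta\phi-\theta K(\sigma P_n).$$

Integrate this equation against $\xi Q_n$ and use the symmetry of $K$. Since $\chi\le1$, we get

$$R\ge P_n(\chi\sigma)=Q_n\big[g\sigma(\chi+\theta A)+\xi\phi/\sigma-\xi(\widehat g+\theta\phi)\big].$$

Since $\chi+\theta\xi=g\xi/\phi$, we can write

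$$\chi+\theta A=\frac{g\xi}\phi(1+u),\qquad u=\frac{\theta\phi(A-\xi)}{g\xi}>-1 .$$

The inequality between arithmetic and geometric means eliminates $\sigma$:

$$g\sigma(\chi+\theta A)+\xi\phi/\sigma\ge2g\xi\sqrt{1+u}\ge g\xi(2+u-u^2).$$

Moreover, $Q_n(\xi\widehat g)=Q_n(gA)$ and $g\xi u^2\le(\phi/\chi)(A-\xi)^2$. Therefore

$$R\ge Q_n(2w\xi-wA)-Z(\xi)^2,\qquad\text{where }Z(q)^2=Q_n\Big[\frac\phi\chi\,\big(K(qQ_n)-q\big)^2\Big].$$

Expanding with $\nu=Q_n-dx$, we obtain

$$R\ge\int\chi\phi-\int\xi(Kw-w)-Y(w,\xi)-Z(\xi)^2, \tag{10}$$

where

$$Y(p,q)=\nu\big[p(Kq-q)+q(Kp-p)\big]+\iint k_h(x-y)p(x)q(y)\,d\nu(x)d\nu(y).$$

*Step 2: the deterministic terms.* Call a positive function *regular* if it satisfies the two derivative bounds of (A), with constants independent of $h$ and of $\theta\le\theta_1$. The functions $\phi$, $g$, $w$ and $\phi+\epsilon$ are regular, and so are products and quotients of regular functions.

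A regular $p$ satisfies $p(x+hz)\le p(x)\exp\{Ch|z|(1+|x|+h|z|)\}$. Write $\omega(x)=e^{Ch^2x^2}$, where $C$ may change from line to line. For small $h$, Gaussian integration and Taylor's formula give

$$Kp\le C\omega p,\qquad k_h^2*p\le C\omega p/h,\qquad|Kp-p|\le Ch^2(1+x^2)\,\omega p. \tag{11}$$

Splitting the integral at $|x|=4T$ shows that $\int\omega\,\phi/(\phi+\epsilon)\le CT$. Consequently

$$\int\omega\chi\le CT,\qquad\int\omega\chi/\phi\le CT/\epsilon,\qquad\int(1-\chi)\phi\le C\epsilon T=o(h^2). \tag{12}$$

At each point, $\chi\to1$ and $h^{-2}(Kw-w)/w\to w''/(2w)$, uniformly in $\theta\le\theta_1$. By (11), (12) and dominated convergence, the first two terms of (10) add up to $1-h^2J(\theta)/2+o(h^2)$, uniformly in $\theta\le\theta_1$.

*Step 3: the random terms.* Let $p$ and $q$ be regular, with $p\le Cg$ and $q\le C\chi\phi/g$. Recall that $g\ge\theta_0\phi$.

By (11), the linear part of $Y(p,q)$ is centred, with variance at most

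$$Cn^{-1}h^4\int(1+x^2)^2\omega\,\phi^2/g\le Ch^4/n.$$

Its quadratic part is the doubly centred V-statistic with kernel $H(x,y)=k_h(x-y)p(x)q(y)/[g(x)g(y)]$. By (11) and (12), both $\mathbb EH(X_1,X_1)$ and $\mathbb EH(X_1,X_2)^2$ are at most $CT/h$. Treating the diagonal and off-diagonal terms separately, we get

$$\mathbb E|Y(p,q)|\le C\Big(\frac{h^2}{\sqrt n}+\frac T{nh}\Big).$$

Given $X_1=x$, the variable $K(qQ_n)(x)$ has mean $k_h(0)q(x)/(ng(x))+(1-1/n)Kq(x)$. Its variance is at most $C\omega q^2/(nhg)$, evaluated at $x$. Hence

$$\mathbb EZ(q)^2\le C\int\omega\chi\Big[\phi\,\big(h^4(1+x^2)^2+n^{-2}\big)+\frac1{nh}+\frac1{n^2h^2\phi}\Big]dx\le C\Big(h^4+\frac T{nh}+\frac{T^3}{n^2h^4}\Big).$$

Both bounds are $o(h^2)$, because $T^2\le\log n$ for large $n$ and $nh^3/\log n\to\infty$.

*Step 4: uniformity in $\theta$.* Step 3 applies to $p=w_t$ or $\phi$, and to $q=\xi_t$ or $\dot\xi_t=\partial_t\xi_t=\chi\phi^2/w_t^2$, uniformly in $t\le\theta_1$. Since $Y$ is bilinear and $Z$ is a seminorm,

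$$\sup_{\theta\le\theta_1}|Y(w_\theta,\xi_\theta)|\le|Y(w_0,\xi_0)|+\int_0^{\theta_1}\big(|Y(\phi,\xi_t)|+|Y(w_t,\dot\xi_t)|\big)dt,$$

$$\sup_{\theta\le\theta_1}Z(\xi_\theta)\le Z(\xi_0)+\int_0^{\theta_1}Z(\dot\xi_t)\,dt .$$

Taking expectations shows that these suprema are $o_P(h^2)$ and $o_P(h)$, respectively. Together with (10) and Step 2, this proves (9). ■

**Proof of Lemma 5.** By (A), $\mathbb E\widehat g^{(j)}=K(g^{(j)})$ is bounded on $[0,1]$. It is thus negligible, since $nh^{2j+1}\to0$. The integral over $[0,1]$ of the squared centred part is $n^{-2}\sum_{i,l}H(X_i,X_l)$, where

$$H(x,y)=\int_0^1\big[k_h^{(j)}(t-x)-K(g^{(j)})(t)\big]\big[k_h^{(j)}(t-y)-K(g^{(j)})(t)\big]dt.$$

The variables $h^{2j+1}H(X_i,X_i)$ are independent and uniformly bounded, and their mean tends to $\|\phi^{(j)}\|_2^2\int_0^1g$. So the diagonal terms give the stated limit. The kernel $H$ is degenerate and $\mathbb EH(X_1,X_2)^2\le Ch^{-4j-1}$. Hence the off-diagonal terms contribute $O_P(n^{-1}h^{-2j-1/2})$, which is $o_P(n^{-1}h^{-2j-1})$. ■
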